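\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\MIRs}{\mathsf{MIRs}}
\newcommand{\MCRs}{\mathsf{MCRs}}
\newcommand{\CMCRs}{\mathsf{CMCRs}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Sep}{\mathsf{Sep}}

\begin{document}
\title{An Exact Hitting Set Duality for Variable Occurrence-based Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Exact Duality for Variable Occurrence-based Conflicts}
\institute{}
\maketitle

\begin{abstract}
We study the duality between the Minimal Inconsistency Relations (MIRs) and the Maximal Consistency Relations (MCRs) of a propositional base, two notions due to Salhi. We show that the hitting set duality stated for them, which uses pairs of variable occurrences, gives conditions that are necessary but not sufficient. We replace it with a duality that is exact for every base and uses splits of sets of occurrences. We then characterize the families of relations that form the MIRs of some base, up to auxiliary variables whose two occurrences are related in every MIR. The number of splits can be exponential, and this cost is unavoidable: every exact duality of the original form, with encodings that depend only on the list of the $n$ occurrences, needs a ground set of size $2^{\Omega(n)}$ in the worst case. Finally, we prove that recognizing an MIR is $\Pi_2^p$-complete, whereas recognizing an MCR is DP-complete.
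\end{abstract}

\section{Introduction}

An inconsistent belief base raises two questions: where its conflicts lie, and how they can be repaired. When formulas are treated as indivisible, the usual answers are the minimal inconsistent subsets (MISes) and the maximal consistent subsets (MCSes). Each answer determines the other, because the MISes and the complements of the MCSes are each other's minimal hitting sets~\cite{Reiter87,BaileyS05}. Many algorithms for computing conflicts and repairs rest on this duality.

Salhi~\cite{Salhi25} proposed a finer analysis, in which all occurrences of a variable are first made independent and some of them are then identified again. A minimal identification that produces a contradiction is a Minimal Inconsistency Relation (MIR), and a maximal one that does not is a Maximal Consistency Relation (MCR). The two notions are tied together by a duality theorem~\cite[Theorem~3]{Salhi25}, which describes each of them through minimal hitting sets made of pairs of occurrences. We know of no later strengthening of this theorem, and the associated computational problems are left open in~\cite{Salhi25}.

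The difficulty is that equivalence relations do not form a Boolean lattice. The transfer of hitting set duality to other orders has been studied in pattern mining, through representations of patterns as sets~\cite{MannilaT97,NourineP12}, and as an algorithmic problem on lattices~\cite{Elbassioni09,BabinK17,DefrainN20}. That work does not tell us which families of relations come from a propositional base. We will see that not all antichains do.

In this article, we first show that both equivalences of the duality theorem of~\cite{Salhi25} fail in the \emph{if} direction. One of them already fails for $\{p,\neg p,\neg p\vee q\}$. The \emph{only if} directions are correct, and we sharpen them.

We then give a duality that is exact for all bases. Its ground set consists of \emph{splits}, which are pairs of disjoint sets of occurrences. A relation is an MIR exactly when the splits of its classes form a minimal hitting set of a family read off the MCRs, and a symmetric statement holds for MCRs. In both cases, the hitting set is determined by the relation.

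Next, we determine which families of relations can be the MIRs of a base, allowing auxiliary variables whose two occurrences are related in every MIR. They are the fixed points of a second hitting set construction, which takes polarity into account. The main tool is a realization theorem: it turns a monotone description of the intended conflicts into a base of linear size that has no unintended ones.

The realization theorem also shows that the original statement cannot be repaired with a small ground set. Consider any exact duality of that form whose encodings depend only on the list of the $n$ occurrences. We prove that its ground set has size $2^{\Omega(n)}$ in the worst case, for MIRs as well as for MCRs, whereas there are at most $3^n$ splits.

Finally, we prove that recognizing an MIR is $\Pi_2^p$-complete. By contrast, recognizing an MCR is DP-complete, as is recognizing a MIS~\cite{PapadimitriouW88}. Hence, unless the polynomial hierarchy collapses, not even one MIR can be computed in polynomial time with a SAT oracle.

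\section{Preliminaries}

We follow the terminology of~\cite{Salhi25}, and refer to the numbering of its extended version. A \emph{propositional base} (PB) $K$ is a finite set of formulas, here nonempty and listed in a fixed order. An occurrence of a variable is \emph{positive} if it lies under an even number of negations, and \emph{negative} otherwise. The $i$th occurrence of $p$ in $K$ is written $p_i^s$, where $s$ is its polarity, and $Occ(K)$ is the set of all occurrences.

A \emph{signature} is a nonempty finite set $\Sigma$ of such symbols in which the occurrences of each variable are numbered $1,2,\ldots$, with one polarity each. Thus $Occ(K)$ is a signature. A \emph{relation on} $\Sigma$ always means an equivalence relation that only relates occurrences of the same variable. The largest one is written $\sim_c$. A \emph{bisection} is a relation obtained from $\sim_c$ by dividing one class into two nonempty parts.

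Let $\mathsf{R}(K)$ result from $K$ by replacing each occurrence $o$ with its own new variable $\mathsf{R}(o)$. A relation $\sim$ on $Occ(K)$ is \emph{consistent} if
\[
\bigwedge \mathsf{R}(K)\wedge\bigwedge_{o\sim o'}(\mathsf{R}(o)\leftrightarrow \mathsf{R}(o'))
\]
has a model, and \emph{inconsistent} otherwise. The \emph{MIRs} of $K$ are the inclusion-minimal inconsistent relations, and the \emph{MCRs} are the inclusion-maximal consistent ones. They form the sets $\MIRs(K)$ and $\MCRs(K)$, and we put $\CMCRs(K)=\{{\sim_c}\setminus M : M\in\MCRs(K)\}$.

A relation is consistent iff it is included in an MCR, iff it includes no MIR. An MCR has at most two classes per variable, since classes that take the same value in a model can be merged~\cite[Proposition~6]{Salhi25}.

A \emph{hitting set} of a family of sets is a set $H$ that meets all its members. It is inclusion-minimal iff each $u\in H$ has a \emph{private} member $S$, that is, one with $S\cap H=\{u\}$. In particular, a minimal hitting set is never larger than the family.

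An \emph{o-formula} over $\Sigma$ is built from elements of $\Sigma$ using $\wedge$ and $\vee$. Its size $|F|$ is its number of leaves, and it is \emph{read-once} if no element labels two leaves. Its \emph{paths} are the subsets of $\Sigma$ defined as follows:
\begin{itemize}
\item the only path of $o$ is $\{o\}$;
\item a path of $F\vee G$ is a path of $F$ or a path of $G$;
\item a path of $F\wedge G$ is the union of a path of $F$ and a path of $G$.
\end{itemize}
A \emph{connection} is a pair $(o,o')$ formed by a positive and a negative occurrence of one variable. We write $\Con(T)$ for the set of connections with both ends in $T$. A relation \emph{spans} $F$ if it meets $\Con(T)$ for every path $T$ of $F$.

Pushing the negations of $\bigwedge K$ to the leaves, and naming each literal by its occurrence, gives a read-once o-formula $F_K$. Conversely, take a read-once o-formula that uses all of $\Sigma$, with the occurrences of each variable in index order. It equals $F_K$ for a one-formula PB $K$ with $Occ(K)=\Sigma$.

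The next proposition is the basic principle of the mating, or connection, method~\cite{Andrews81,Bibel83}, stated for relations.

\begin{proposition}\label{prop:span}
A relation on $Occ(K)$ is inconsistent iff it spans $F_K$.
\end{proposition}
\begin{proof}
By induction on $F_K$, an assignment to the occurrences satisfies $\mathsf{R}(K)$ iff, for some path $T$, it gives $1$ to the positive and $0$ to the negative elements of $T$. If such an assignment is constant on the classes of $\sim$, then $\sim$ is disjoint from $\Con(T)$. Conversely, if $\sim$ is disjoint from $\Con(T)$, we obtain such an assignment by giving $1$ to the classes that contain a positive element of $T$, and $0$ to the others.
\qed\end{proof}

Let $F^d$ be obtained from $F$ by exchanging $\wedge$ and $\vee$. We need a classical property of read-once formulas (e.g., see~\cite{KarchmerLNSW93}).

\begin{proposition}\label{prop:ro}
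Let $F$ be read-once. Every leaf lies on a path of $F$ and on a path of $F^d$. Any path of $F$ and any path of $F^d$ have exactly one element in common.
\end{proposition}
\begin{proof}
Both claims follow by induction, the first immediately. For the second, we may assume by symmetry that $F=G\wedge G'$. A path of $F$ is the union of a path of $G$ and a path of $G'$. A path of $F^d$ is, say, a path of $G^d$, so it meets the former exactly once and misses the latter.
\qed\end{proof}

\section{Duality over Pairs of Occurrences}

Let $H\subseteq{\sim_c}$. A relation is \emph{$H$-maximal} if it is maximal among the relations disjoint from $H$. It is \emph{$H$-minimal} if it is the least relation including $H$. Theorem~3 of~\cite{Salhi25} consists of the following two statements.
\begin{description}
\item[(D1)] $\sim$ is an MCR of $K$ iff it is $H$-maximal for some minimal hitting set $H$ of $\MIRs(K)$.
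\item[(D2)] $\sim$ is an MIR of $K$ iff it is $H$-minimal for some minimal hitting set $H$ of $\CMCRs(K)$.
\end{description}
The examples below refute both. We describe a relation by listing its classes.

\begin{example}\label{ex:one}
Let $K_1=\{p,\ (\neg p\wedge q\wedge\neg q)\vee\neg p\}$. A relation $\sim$ is inconsistent iff $p_1^+\sim p_3^-$ and, in addition, $p_1^+\sim p_2^-$ or $q_1^+\sim q_2^-$. So there are two MIRs:
\[
\{\{p_1^+,p_2^-,p_3^-\},\{q_1^+\},\{q_2^-\}\}\quad\text{and}\quad\{\{p_1^+,p_3^-\},\{p_2^-\},\{q_1^+,q_2^-\}\}.
\]
The set $H=\{(p_1^+,p_2^-),(q_1^+,q_2^-)\}$ is a minimal hitting set of them, and the relation $\{\{p_1^+\},\{p_2^-,p_3^-\},\{q_1^+\},\{q_2^-\}\}$ is $H$-maximal. This relation is not an MCR, since it stays consistent when $q_1^+$ and $q_2^-$ are merged.
\end{example}

\begin{example}\label{ex:two}
Let $K_2=\{p,\neg p,\neg p\vee q\}$. As computed in~\cite[Example~4]{Salhi25}, its MCRs are
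\[
\{\{p_1^+,p_3^-\},\{p_2^-\},\{q_1^+\}\}\quad\text{and}\quad\{\{p_1^+\},\{p_2^-,p_3^-\},\{q_1^+\}\}.
\]
The set $H=\{(p_2^-,p_3^-),(p_1^+,p_3^-)\}$ is a minimal hitting set of $\CMCRs(K_2)$. The $H$-minimal relation is $\sim_c$. It is not an MIR, since relating $p_1^+$ to $p_2^-$ already causes inconsistency.
\end{example}

The argument in~\cite{Salhi25} assumes that a consistent enlargement of $\sim$ is still disjoint from $H$. In Example~\ref{ex:one}, the enlargement is disjoint from a different minimal hitting set. The statements become true when the quantifier on $H$ is made universal. Call a set of pairs a \emph{spanning forest} of $\sim$ if it consists of one arbitrarily oriented spanning tree on each class.

\begin{proposition}\label{prop:pairs}
Let $K$ be a PB and $\sim$ a relation on $Occ(K)$.
\begin{enumerate}
\item $\sim$ is an MCR iff it is disjoint from some minimal hitting set $H$ of $\MIRs(K)$ and is $H$-maximal for every such $H$. In that case, one such $H$ consists of connections only.
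\item $\sim$ is an MIR iff every spanning forest of $\sim$ is a minimal hitting set of $\CMCRs(K)$.
\end{enumerate}
In particular, the only if directions of (D1) and (D2) hold.
\end{proposition}
\begin{proof}
\emph{Property 1.} A relation disjoint from a hitting set of $\MIRs(K)$ includes no MIR, so it is consistent. Conversely, by Proposition~\ref{prop:span}, a consistent relation is disjoint from $\Con(T)$ for some path $T$ of $F_K$, and $\Con(T)$ meets every MIR. Hence the relation is disjoint from a minimal hitting set made of connections. It follows that $\sim$ has a consistent proper enlargement iff it has a proper enlargement disjoint from some minimal hitting set. This gives the equivalence.

\emph{Property 2.} A subset of $\sim_c$ hits $\CMCRs(K)$ iff it is included in no MCR, that is, iff the relation it generates is inconsistent. Deleting an edge of a spanning forest divides one class of $\sim$ in two. Every such division arises in this way, by joining spanning trees of the two parts with one edge. Finally, every relation strictly below $\sim$ is included in one obtained by such a division.
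\qed\end{proof}

\section{An Exact Duality}

Proposition~\ref{prop:pairs} involves many hitting sets for each relation. We can return to a single one by changing the ground set. The idea is elementary: the elements of the hitting set should be the steps that lead from a relation to its immediate neighbors under inclusion.

\begin{definition}[Split]
A \emph{split} is an unordered pair $\{A,B\}$ of disjoint nonempty sets of occurrences, all of the same variable. With a relation $\sim$ we associate four sets of splits:
\begin{enumerate}
\item $\{A,B\}\in\In(\sim)$ iff $A\cup B$ is a class of $\sim$;
\item $\{A,B\}\in\Out(\sim)$ iff $A$ and $B$ are classes of $\sim$;
\item $\{A,B\}\in\Link(\sim)$ iff $a\sim b$ for some $a\in A$ and $b\in B$;
\item $\{A,B\}\in\Sep(\sim)$ iff $A$ is included in a class of $\sim$ and $B$ in another one.
\end{enumerate}
\end{definition}

On a given signature, each of $\In(\sim)$ and $\Out(\sim)$ determines $\sim$.

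\begin{theorem}\label{th:dual}
For every PB $K$ and every relation $\sim$ on $Occ(K)$:
\begin{enumerate}
\item $\sim$ is an MCR of $K$ iff $\Out(\sim)$ is a minimal hitting set of $\{\Link(I): I\in\MIRs(K)\}$;
\item $\sim$ is an MIR of $K$ iff $\In(\sim)$ is a minimal hitting set of $\{\Sep(M): M\in\MCRs(K)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Property 1.} For $s\in\Out(\sim)$, let $\sim^s$ result from merging the two classes in $s$. For an MIR $I$, the set $\Out(\sim)\cap\Link(I)$ lists the pairs of distinct classes of $\sim$ between which $I$ relates two occurrences. It is therefore empty iff $I\subseteq{\sim}$, and it is included in $\{s\}$ iff $I\subseteq{\sim^s}$. Hence $\Out(\sim)$ is a hitting set iff $\sim$ is consistent, and $\Out(\sim)\setminus\{s\}$ is a hitting set iff $\sim^s$ is consistent. Every relation strictly above $\sim$ includes some $\sim^s$, so the property follows.

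\emph{Property 2.} For $s=\{A,B\}\in\In(\sim)$, let $\sim_s$ result from dividing the class $A\cup B$ into $A$ and $B$. Let $M$ be an MCR and $C$ a class of $\sim$. As $M$ has at most two classes per variable, there are two cases. If $C$ lies in a class of $M$, then no split with union $C$ belongs to $\Sep(M)$. Otherwise, $M$ divides $C$ into exactly two parts, and they form the only split with union $C$ in $\Sep(M)$.

Thus $\In(\sim)\cap\Sep(M)$ is empty iff ${\sim}\subseteq M$, and it is included in $\{s\}$ iff ${\sim_s}\subseteq M$. Hence $\In(\sim)$ is a hitting set iff $\sim$ is inconsistent, and $\In(\sim)\setminus\{s\}$ is a hitting set iff $\sim_s$ is inconsistent. Every relation strictly below $\sim$ is included in some $\sim_s$, which ends the proof.
\qed\end{proof}

So the MCRs and the MIRs are in bijection with the minimal hitting sets of the forms $\Out(\sim)$ and $\In(\sim)$, respectively. There may be other minimal hitting sets, but they can be discarded by their form alone, without consulting $K$.

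\begin{example}
Theorem~\ref{th:dual} rejects the two spurious relations found above. In Example~\ref{ex:one}, the split $\{\{p_1^+\},\{p_2^-,p_3^-\}\}$ lies in $\Link(I)$ for both MIRs, so the split of $q$ is redundant. In Example~\ref{ex:two}, the split $\{\{p_1^+,p_2^-\},\{p_3^-\}\}$ of $\In(\sim_c)$ lies in $\Sep(M)$ for neither MCR.
\end{example}

\begin{corollary}
Let $K$ be a PB. An MCR of $K$ has two classes for at most $|\MIRs(K)|$ variables, and the classes $C$ of an MIR satisfy
\[
\sum_{C}\bigl(2^{|C|-1}-1\bigr)\le|\MCRs(K)|.
\]
Given the list of all MIRs, MCRs can be recognized in polynomial time, and vice versa.
\end{corollary}
\begin{proof}
The two quantities being bounded are the sizes of the minimal hitting sets in Theorem~\ref{th:dual}. To test a relation, compute the size of $\Out(\sim)$ or $\In(\sim)$, and reject if it exceeds the length of the list. Otherwise, generate this set and check the condition of the theorem.
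\qed\end{proof}

\section{Realizable Families of Conflicts}

We now ask which families of relations are the MIRs of a base. Since $F_K$ is read-once, a base cannot mention an occurrence twice. Auxiliary variables can simulate repetition, but in general they create conflicts and repairs of their own. We control this effect by making every auxiliary variable indispensable to every conflict.

A \emph{pad} is a new variable with a positive occurrence followed by a negative one, written $z$ and $\bar z$. A relation \emph{links} the pad if it relates them. We write $\Sigma[t]$ for $\Sigma$ extended with $t$ pads, with fixed names. If $I$ is a relation on $\Sigma$, then $\widehat I$ is its extension that links all pads.

\begin{definition}[Realization]
Let $F$ be an o-formula over $\Sigma$. A PB $K$ with $Occ(K)=\Sigma[t]$ \emph{realizes} $F$ if its inconsistent relations are exactly those satisfying the following conditions:
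\begin{enumerate}
\item (Linking) the relation links all pads; and
\item (Spanning) its restriction to $\Sigma$ spans $F$.
\end{enumerate}
\end{definition}

We begin with disjunctions of read-once formulas. The aim of making every auxiliary part critical is shared with the reduction of Papadimitriou and Wolfe~\cite{PapadimitriouW88}. Here it is achieved by playing each formula against its dual.

\begin{proposition}\label{prop:union}
Let $F_1,\ldots,F_r$ be read-once o-formulas over $\Sigma$ that together use all of $\Sigma$, and all of whose paths contain a connection. For every $t\ge r+6\sum_j|F_j|$, one can construct in time polynomial in $t$ a PB with signature $\Sigma[t]$ that realizes $F_1\vee\cdots\vee F_r$.
\end{proposition}
\begin{proof}
Let $L_j$ be the set of leaves of $F_j$. Put $F_j^1=F_j$ and $F_j^2=\bigwedge L_j$. We introduce a pad $m_j$ for each $j$, and pads $a^i_{j,o}$, $b^i_{j,o}$, $c^i_{j,o}$ for $i\in\{1,2\}$ and $o\in L_j$. Write $m_j^1=m_j$ and $m_j^2=\bar m_j$. Define
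\begin{align*}
G_o&=\Bigl(o\wedge\bigwedge_j(a^1_{j,o}\wedge a^2_{j,o})\Bigr)\vee\bigwedge_j(b^1_{j,o}\wedge c^1_{j,o})\vee\bigwedge_j(b^2_{j,o}\wedge c^2_{j,o}),\\
S^i_j&=F^i_j[o/\bar b^i_{j,o}]\vee\Bigl(m^i_j\wedge (F^{3-i}_j)^d[o/(\bar a^i_{j,o}\wedge\bar c^i_{j,o})]\Bigr),\\
\kappa&=\bigwedge_{o\in\Sigma}G_o\wedge\bigvee_{j=1}^r(S^1_j\wedge S^2_j).
\end{align*}
In $G_o$, the index $j$ ranges over those with $o\in L_j$. In $S^i_j$, the substitutions apply to every leaf $o$. The o-formula $\kappa$ is read-once, and each pad occurs first positively and then negatively. We list the $G_o$ in index order, and add to $\kappa$ a disjunct $z\wedge\bar z$ for each of the $t$ pads not yet used. The result is $F_K$ for a PB $K$ with signature $\Sigma[t]$.

Say that a pad \emph{clashes} in a path if both its occurrences lie on it. By Proposition~\ref{prop:span}, it suffices to prove three claims:
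\begin{enumerate}
\item[(a)] every path of $F_K$ without a clash includes a path of some $F_j$;
\item[(b)] every path of every $F_j$ equals $P\cap\Sigma$ for a path $P$ of $F_K$ without a clash;
\item[(c)] for every pad $z$, some path $P$ of $F_K$ has $\Con(P)=\{(z,\bar z)\}$.
\end{enumerate}
Indeed, by (c) and (b), a relation that spans $F_K$ satisfies Linking and Spanning. By (a), a relation that satisfies both conditions spans $F_K$.

The added disjuncts have a clash, and they give (c) for their own pads. A path of $\kappa$ arises from the following choices. For each $o\in\Sigma$, we choose a disjunct of $G_o$, called \emph{option} $0$, $1$ or $2$ from left to right. We also choose an index $j$. For each side $i\in\{1,2\}$, we then choose either the \emph{main} disjunct of $S^i_j$ and a path $T^i$ of $F^i_j$, or the \emph{test} disjunct and a path $C^i$ of $(F_j^{3-i})^d$. The elements of $\Sigma$ on the resulting path are those with option~$0$, and its clashes are exactly the following:
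\begin{itemize}
\item $b^i_{j,o}$, when side $i$ is main, $o\in T^i$, and $o$ has option $i$;
\item $c^i_{j,o}$, when side $i$ is test, $o\in C^i$, and $o$ has option $i$;
\item $a^i_{j,o}$, when side $i$ is test, $o\in C^i$, and $o$ has option $0$;
\item $m_j$, when both sides are test.
\end{itemize}

\emph{Case 1: both sides are main.} Here $T^2=L_j$. If there is no clash, then every element of $T^1$ has option $0$, so the path includes the path $T^1$ of $F_j$. Conversely, given $T^1$, assign option $0$ to its elements and option $1$ to all others. This causes no clash, which proves (b).

\emph{Case 2: side $i$ is main and side $3-i$ is test.} By Proposition~\ref{prop:ro}, $T^i\cap C^{3-i}=\{o\}$ for some $o$. The options $0$, $i$ and $3-i$ for $o$ cause a clash of $a^{3-i}_{j,o}$, $b^i_{j,o}$ and $c^{3-i}_{j,o}$, respectively. So there is always a clash.

Now assign option $3-i$ to the elements of $T^i\setminus\{o\}$, and option $i$ to the elements outside $T^i$. These elements cause no clash, and the path contains at most one element of $\Sigma$. Its only connection is therefore the clash caused by $o$. By Proposition~\ref{prop:ro}, any $o\in L_j$ can be made the common element. Varying $j$, $i$, $o$ and the option of $o$ proves (c) for all the pads $a$, $b$ and $c$.

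\emph{Case 3: both sides are test.} The pad $m_j$ clashes, which completes the proof of (a). It remains to prove (c) for $m_j$. Fix a path $C^2$ of $F_j^d$. A path of $F_j$ contains a connection, hence at least two elements, and only one of them lies in $C^2$. So there is some $o\in L_j\setminus C^2$. Take $C^1=\{o\}$, which is a path of $(F_j^2)^d=\bigvee L_j$. Assign option $2$ to $o$ and option $1$ to all other elements. The resulting path contains no element of $\Sigma$, and only $m_j$ clashes.
\qed\end{proof}

\begin{theorem}\label{th:real}
Let $F$ be an o-formula over $\Sigma$ all of whose paths contain a connection. For every $t\ge 33(|F|+|\Sigma|)$, one can construct in time polynomial in $t$ a PB $K$ with signature $\Sigma[t]$ that realizes $F$. Moreover:
\begin{enumerate}
\item the MIRs of $K$ are the relations $\widehat I$, where $I$ is a minimal relation spanning $F$;
\item the MCRs of $K$ are the relations $\widehat M$, where $M$ is a maximal relation not spanning $F$, together with the $t$ bisections that divide a pad.
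\end{enumerate}
\end{theorem}
\begin{proof}
The o-formula $F'=F\vee\bigwedge\Sigma$ is spanned by the same relations as $F$, and it uses all of $\Sigma$. Let $\ell=|F'|=|F|+|\Sigma|$. Introduce a pad $w_\lambda$ for each leaf $\lambda$ of $F'$, and define two read-once o-formulas over $\Sigma[\ell]$:
\[
F_1=\bigwedge_{o\in\Sigma}\Bigl(o\vee\bigwedge_{\lambda\text{ labeled }o}w_\lambda\Bigr)\wedge F'[\lambda/\bar w_\lambda],
\qquad
F_2=\bigvee_\lambda(w_\lambda\wedge\bar w_\lambda).
\]
If a path of $F_1$ without a clash contains $\bar w_\lambda$, then it contains the label of $\lambda$. So it includes a path of $F'$. Conversely, let $T$ be a path of $F'$. Make the choices that produce $T$ in $F'[\lambda/\bar w_\lambda]$, and choose the disjunct $o$ exactly when $o\in T$. This gives a path of $F_1$ without a clash whose part in $\Sigma$ is $T$.

Consequently, all paths of $F_1$ and $F_2$ contain a connection, and a relation spans $F_1\vee F_2$ iff it links every $w_\lambda$ and its restriction to $\Sigma$ spans $F$. We have $|F_1|+|F_2|\le5\ell$ and $t-\ell\ge30\ell+2$. Proposition~\ref{prop:union}, applied over $\Sigma[\ell]$ with $t-\ell$ further pads, thus gives a PB that realizes $F$.

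Property~1 is immediate. For Property~2, a consistent relation that links all pads is included in some $\widehat M$, and each $\widehat M$ is an MCR. Any other consistent relation is included in a bisection that divides a pad. Such a bisection is consistent, and it is maximal because $\sim_c$ is inconsistent.
\qed\end{proof}

We can now characterize the families of MIRs. The result is an analogue of the identity between an antichain of sets and its double blocker~\cite{EdmondsF70}, except that here the identity is a real restriction.

\begin{definition}[Barrier]
Let $\mathcal I$ be a family of relations on $\Sigma$. A \emph{barrier} of $\mathcal I$ is a hitting set of $\mathcal I$ of the form $\Con(T)$ with $T\subseteq\Sigma$. We write $\mathcal I^*$ for the family of minimal relations that meet every barrier of $\mathcal I$.
\end{definition}

\begin{theorem}\label{th:char}
Let $\mathcal I$ be a family of relations on $\Sigma$. There exist $t\ge0$ and a PB $K$ with $Occ(K)=\Sigma[t]$ and $\MIRs(K)=\{\widehat I:I\in\mathcal I\}$ iff $\mathcal I=\mathcal I^*$. In particular, $\MIRs(K)=\MIRs(K)^*$ for every PB $K$.
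\end{theorem}
\begin{proof}
\emph{If Part.} If $\mathcal I$ is empty, take $t=0$ and $F_K=\bigvee\Sigma$. If $\mathcal I$ has no barrier, then $\mathcal I^*$ consists of the identity relation, and we take $t=1$ and $F_K=z\wedge\bar z\wedge\bigvee\Sigma$. Otherwise, barriers exist and are nonempty. Let $F$ be the disjunction of the o-formulas $\bigwedge T$ such that $\Con(T)$ is a barrier. The minimal relations spanning $F$ form $\mathcal I^*$, so Theorem~\ref{th:real} gives the required PB.

\emph{Only If Part.} Let $\mathcal B$ consist of the sets $\Con(P)$, where $P$ is a path of $F_K$ in which no pad clashes. For such a path, $\Con(P)=\Con(P\cap\Sigma)$. By Proposition~\ref{prop:span}, a relation $J$ on $\Sigma$ meets every member of $\mathcal B$ iff $\widehat J$ is inconsistent, that is, iff $J$ includes a member of $\mathcal I$. In particular, every member of $\mathcal B$ is a barrier. Hence a relation that meets all barriers includes a member of $\mathcal I$, and the converse holds by definition. As $\mathcal I$ is an antichain, $\mathcal I^*=\mathcal I$.
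\qed\end{proof}

\begin{example}
Let $\Sigma=\{p_1^+,p_2^-,p_3^+,p_4^-\}$, and let $\mathcal I$ consist of the relation generated by $(p_1^+,p_2^-)$ and the relation generated by $(p_3^+,p_4^-)$. Its only barrier is $\Con(\Sigma)$, so $\mathcal I^*$ has four members. Thus $\mathcal I$ is not the family of MIRs of any base, with or without pads.
\end{example}

On the other hand, every instance of ordinary hitting set duality arises, with only an additive overhead.

\begin{corollary}\label{cor:hyp}
Let $\mathcal H$ be a nonempty finite antichain of nonempty finite sets. One can construct in polynomial time PBs $K$ and $K'$, in which every variable occurs exactly twice, with the following properties. The MIRs of $K$ correspond to the members of $\mathcal H$, and its MCRs, apart from the bisections of pads, correspond to the minimal hitting sets of $\mathcal H$. For $K'$, the members and the minimal hitting sets exchange roles.
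\end{corollary}
\begin{proof}
Give each $v\in V=\bigcup\mathcal H$ two occurrences $v$ and $\bar v$, and identify a relation with the set $S\subseteq V$ of variables whose occurrences it relates. The set $S$ spans $\bigwedge_{E\in\mathcal H}\bigvee_{v\in E}(v\wedge\bar v)$ iff it includes a member of $\mathcal H$, that is, iff $V\setminus S$ does not hit $\mathcal H$. It spans $\bigvee_{E\in\mathcal H}\bigwedge_{v\in E}(v\wedge\bar v)$ iff it hits $\mathcal H$. Apply Theorem~\ref{th:real} to these two o-formulas.
\qed\end{proof}

Computing the MCRs from the MIRs, or conversely, is therefore at least as hard as hypergraph dualization, even when the base is also given. For upper bounds and conditional lower bounds on that problem, see~\cite{FredmanK96,ElbassioniGR26,KobayashiKW26}.

\section{The Size of Exact Dualities}

There are at most $n^2$ pairs of $n$ occurrences, but there can be exponentially many splits. One might hope to repair (D1) and (D2) with triples of occurrences, or with better notions of $H$-maximality and $H$-minimality. The following definition covers such attempts.

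\begin{definition}[Scheme]
A \emph{scheme} for a signature $\Sigma$ consists of a finite set $U$, a map $\tau$ from relations on $\Sigma$ to subsets of $U$, and a set $D$ of pairs $(H,\sim)$. It is an \emph{MIR scheme} if, for every PB $K$ with $Occ(K)=\Sigma$, a relation $\sim$ is an MIR of $K$ iff $(H,\sim)\in D$ for some minimal hitting set $H$ of $\{\tau(M):M\in\MCRs(K)\}$. Such an $H$ is a \emph{witness} for $\sim$ in $K$. An \emph{MCR scheme} is defined by exchanging MIRs and MCRs.
\end{definition}

Nothing is assumed about the cost of computing $\tau$ or $D$. We only require that they depend on $K$ through its signature alone, as in (D1) and (D2). Theorem~\ref{th:dual} provides schemes of both kinds with $|U|\le3^{|\Sigma|}$. In its MCR scheme, $U$ can be restricted to the \emph{full} splits, those covering all occurrences of a variable, since $\Out(M)$ contains only full splits when $M$ is an MCR.

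Let $k\ge3$ and $h\ge1$. Take $h$ variables with sets of occurrences $Q_1,\ldots,Q_h$, each having $k$ positive and $k$ negative elements, and one more variable with two occurrences $p$ and $\bar p$. Let $\Sigma_{k,h}$ be this signature extended with $250hk$ pads. Call a partition of $Q_i$ into two parts \emph{mixed} if each part contains both polarities. Each $Q_i$ has
\[
N=\tfrac12\,(2^k-2)^2
\]
mixed partitions.

\begin{theorem}\label{th:lower}
For all $k\ge3$ and $h\ge1$:
\begin{enumerate}
\item every MIR scheme for $\Sigma_{k,h}$ has $|U|\ge hN$; indeed, there is a PB with this signature in which $\sim_c$ is an MIR and all its witnesses have at least $hN$ elements;
\item every MCR scheme for $\Sigma_{k,h}$ has $|U|\ge\frac{h+1}{e}\,N^{h/(h+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $X\subseteq Q_i$ with nonempty positive and negative parts $X^+$ and $X^-$, let $g(X)=\bigvee X^+\wedge\bigvee X^-$. A relation spans $g(X)$ iff $X$ lies in one of its classes. The o-formulas below have at most $4hk+2$ leaves, and $33(6hk+4)\le250hk$. So Theorem~\ref{th:real} realizes all of them with the same signature $\Sigma_{k,h}$.

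\emph{Property 1.} Let $K$ realize $(p\wedge\bar p)\vee\bigvee_i g(Q_i)$. For a mixed partition $\pi=\{X,Y\}$ of some $Q_i$, let $K_\pi$ realize the same o-formula with $g(Q_i)$ replaced by $g(X)\vee g(Y)$. The only MIR of $K$ is $\sim_c$. The only MIR of $K_\pi$ is the bisection $\beta_\pi$ that divides $Q_i$ into $X$ and $Y$.

If a PB has a single MIR $I$, then its MCRs are the bisections that do not include $I$. Indeed, a consistent relation omits a pair $(o,o')$ of $I$, and it is included in the bisection that separates its class of $o$ from the other occurrences of that variable. Thus $\MCRs(K)$ is the set of all bisections, and
\[
\MCRs(K_\pi)=\MCRs(K)\setminus\{\beta_\pi\}.
\]
Let $H$ be a witness for $\sim_c$ in $K$. For each $u\in H$, choose an MCR $M_u$ with $\tau(M_u)\cap H=\{u\}$. If $|H|<hN$, then some $\beta_\pi$ differs from all the $M_u$. The set $H$ hits $\{\tau(M):M\in\MCRs(K_\pi)\}$, and each of its elements keeps a private member there. So $H$ is a witness for $\sim_c$ in $K_\pi$. This is impossible, as $\sim_c$ is not an MIR of $K_\pi$.

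\emph{Property 2.} Let $\sigma$ be a choice of one mixed partition $\{X_i,Y_i\}$ of each $Q_i$. Let $M_\sigma$ be the relation whose classes are the $X_i$, the $Y_i$, $\{p\}$ and $\{\bar p\}$. Let $K_\sigma$ realize
\[
\bigvee_{i=1}^h\bigl(g(X_i)\vee g(Y_i)\bigr)\vee\Bigl(p\wedge\bar p\wedge\bigwedge_{i=1}^h g(Q_i)\Bigr).
\]
A relation spans the first part iff it includes $M_\sigma$. It spans the second part iff it relates $p$ and $\bar p$ or has some $Q_i$ as a class. So it spans the whole o-formula iff it strictly includes $M_\sigma$. Hence $K_\sigma$ has exactly $h+1$ MIRs, and $\widehat{M_\sigma}$ is one of its MCRs. Choose a witness $H_\sigma$ for this MCR; then $|H_\sigma|\le h+1$.

Let $\sigma'\ne\sigma$. Merging $p$ and $\bar p$ in $M_\sigma$ gives a relation that does not include $M_{\sigma'}$. Therefore $\widehat{M_\sigma}$ is not an MCR of $K_{\sigma'}$. If $H_\sigma$ were equal to $H_{\sigma'}$, it would be a witness for $\widehat{M_\sigma}$ in $K_{\sigma'}$, which is impossible. So $U$ has at least $N^h$ subsets with at most $h+1$ elements. Since $N^h>2^h$, we have $|U|\ge h+1$, and the standard estimate on binomial sums gives $N^h\le(e|U|/(h+1))^{h+1}$.
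\qed\end{proof}

For $h=1$, the signature has $n=502k+2$ occurrences, and both bounds are $2^{\Omega(n)}$. The worst-case size of a smallest ground set is therefore $2^{\Theta(n)}$ for both kinds of scheme.

On these signatures, Theorem~\ref{th:dual} is also optimal in two finer senses as $k\to\infty$. First, its witness $\In(\sim_c)$ has $h(2^{2k-1}-1)+250hk+1=(1+o(1))hN$ elements, which matches Property~1. Second, for $h=k$ there are $(1+o(1))kN$ full splits. Since $N^{1/(k+1)}<4$, Property~2 gives $|U|\ge kN/(4e)$, which matches this number up to a constant factor.

\section{Complexity of Recognition}

Theorem~\ref{th:lower} does not cover characterizations that inspect the base itself. For MIRs, these face a different obstacle. Recall that DP is the class of intersections of an NP language with a coNP language.

\begin{theorem}\label{th:cx}
Given a PB $K$ and a relation $\sim$ on $Occ(K)$:
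\begin{enumerate}
\item deciding whether $\sim$ is an MIR is $\Pi_2^p$-complete, even if $\sim$ is $\sim_c$ and all variables but one occur exactly twice;
\item deciding whether $\sim$ is an MCR is DP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Property 1.} The relation $\sim$ is an MIR iff it is inconsistent and $\sim_s$ is consistent for every $s\in\In(\sim)$. This is a $\Pi_2^p$ condition.

For hardness, we reduce from the truth of $\forall x_1\ldots x_k\,\exists y_1\ldots y_l\,\phi$, where $k,l\ge1$ and $\phi$ is in conjunctive normal form~\cite{Wrathall76}. Let $J=\{a,b,1,\ldots,k\}$. The signature $\Sigma$ has one variable $q$ with a positive occurrence $u_j$ and a negative occurrence $v_j$ for each $j\in J$. It also has two occurrences $y_i$ and $\bar y_i$ of each existential variable. Let $\phi'$ be the o-formula obtained from $\phi$ by replacing the literals $x_i$, $\neg x_i$, $y_i$, $\neg y_i$ with $u_i$, $v_i$, $y_i$, $\bar y_i$, respectively. Define
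\[
F=\bigvee_{i=1}^l(y_i\wedge\bar y_i)\vee\bigvee_{j\in J}(u_j\wedge v_j)\vee\Bigl(u_a\wedge u_b\wedge\bigvee_{i=1}^k v_i\Bigr)\vee(u_a\wedge v_b\wedge\phi').
\]
Every path of $F$ contains a connection, so Theorem~\ref{th:real} yields in polynomial time a PB $K$ that realizes $F$. Then $\sim_c$ is an MIR of $K$ iff no bisection of $\Sigma$ spans $F$.

A bisection spans the first two parts of $F$ iff it divides $q$ and keeps each $u_j$ with $v_j$. It then amounts to a partition of $J$ into two nonempty sides. If $a$ and $b$ are on the same side, some $i$ is on the other, and no connection of the path $\{u_a,u_b,v_i\}$ is related. If they are on different sides, every $v_i$ is related to $u_a$ or to $u_b$. So the bisections spanning the first three parts correspond to the assignments $\alpha$ of $x_1,\ldots,x_k$, where $\alpha(x_i)=1$ iff $i$ is on the side of $a$.

Fix such a bisection and a path $T$ of $\phi'$. The bisection is disjoint from $\Con(\{u_a,v_b\}\cup T)$ iff three conditions hold: $T$ contains no pair $y_i,\bar y_i$; every $u_i\in T$ is on the side of $a$; and every $v_i\in T$ is on the side of $b$. In other words, $T$ is a noncontradictory choice of one literal per clause that agrees with $\alpha$. Hence the bisection fails to span $F$ iff $\alpha$ extends to a model of $\phi$. It follows that $\sim_c$ is an MIR of $K$ iff the quantified formula is true.

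\emph{Property 2.} The relation $\sim$ is an MCR iff it is consistent and the polynomially many relations $\sim^s$, for $s\in\Out(\sim)$, are inconsistent. This is a DP condition. For hardness, let $\phi$ and $\psi$ have disjoint variables, and let $z$ be new. The bisection that divides $z$ is an MCR of $\{\phi,\ \psi\vee(z\wedge\neg z)\}$ iff $\phi$ is consistent and $\psi$ is inconsistent. The latter problem is DP-complete~\cite{PapadimitriouY84}.
\qed\end{proof}

\begin{corollary}
Unless $\Sigma_2^p=\Pi_2^p$:
\begin{enumerate}
\item MIRs cannot be characterized by the existence of an object $H$ of polynomial size such that $(K,\sim,H)$ passes a polynomial-time test with a SAT oracle;
\item no polynomial-time algorithm with a SAT oracle returns an MIR of every inconsistent PB.
\end{enumerate}
\end{corollary}
\begin{proof}
Such a characterization would place the recognition of MIRs in $\Sigma_2^p$. Such an algorithm would return $\sim_c$ iff $\sim_c$ is an MIR, and so would place the hard case of Theorem~\ref{th:cx} in $\mathrm{P}^{\mathrm{NP}}\subseteq\Sigma_2^p$.
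\qed\end{proof}

Statement (D2) is a characterization of the first kind: by the proof of Proposition~\ref{prop:pairs}, $|H|+1$ SAT calls decide whether $H$ is a minimal hitting set of $\CMCRs(K)$. The second property separates MIRs from MISes, one of which can always be extracted from an inconsistent base with one SAT call per formula.

\section{Conclusion and Perspectives}

We showed that a single minimal hitting set of pairs does not characterize MIRs or MCRs, and that a single minimal hitting set of splits does. Among schemes that depend only on the signature, the resulting exponential ground set is necessary. We also characterized the families of MIRs up to pads, and determined the complexity of recognizing both kinds of relation.

Several questions remain. Our realizations use nested formulas, and we do not know whether the lower bounds hold for bases of clauses. A variable with $d$ occurrences contributes on the order of $3^d$ splits to our MIR scheme, while our lower bound is on the order of $2^d$. Finally, the realization theorem may help in determining the complexity of the inference relations defined from MCRs in~\cite{Salhi25}.

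\end{document}
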